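# Quadratic forms of non-stationary time series: sharp cumulant bounds and normal approximation without sparsity

Claude

*Autonomous unpublished manuscript*

We consider quadratic forms $X'AX$ of a possibly non-stationary and non-Gaussian time series with summable cumulants. The cumulant estimate behind wavelet thresholding for such series involves the absolute row sums of $A$, and is designed for sparse matrices. We show that no sparsity is needed. Up to a factor exponential in $n$, we determine the largest possible $n$th cumulant in terms of the spectral and Frobenius norms of $A$. The answer contains a term without Gaussian counterpart, which first matters at order six. From it we derive the exact zone in which the tails are guaranteed to be normal, a Hanson–Wright inequality, and an oracle inequality for thresholding arbitrary quadratic forms. Sharpness is shown by examples.

*Keywords:* cumulants; Hanson–Wright inequality; moderate deviations; non-stationary processes; quadratic forms; thresholding

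## 1. Introduction

Most second-order statistics of a time series $X=(X_1,\dots,X_T)'$ are, exactly or to first order, quadratic forms
$$\eta=X'AX,\qquad A=((a_{st}))\ \text{symmetric}.$$
Examples are sample covariances, smoothed periodograms, and the empirical wavelet coefficients of spectra and of time-varying parameters. If $N$ such statistics are to be thresholded, a central limit theorem is not enough. Their tails must be comparable to normal ones at a distance of $\sqrt{2\log N}$ standard deviations.

Dahlhaus, Neumann and von Sachs (1999) obtained such an approximation for the time-varying autoregression
$$X_t+\sum_{i=1}^p a_i(t/T)X_{t-i}=s(t/T)\varepsilon_t,\qquad t=1,\dots,T. \tag{1.1}$$
Their tool, Lemma 6.1 of that paper, is due to Neumann (1996) and extends work of Rudzkis (1978). Under Assumption 1 below, it writes $\mathrm{cum}_n(\eta)$ as the corresponding cumulant for Gaussian data plus a remainder $R_n$, where
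$$|R_n|\le 2^{n-2}M^{2n}((2n)!)^{1+\gamma}\,\max_{s,t}|a_{st}|\,\Big(\sum_s\max_t|a_{st}|\Big)\,\|A\|_\infty^{n-2} \tag{1.2}$$
and $\|A\|_\infty=\max_s\sum_t|a_{st}|$.

The two parts are measured in different ways. The Gaussian part is controlled by the spectral norm $\|A\|$ and the Frobenius norm $\|A\|_F$, that is, by the eigenvalues of $A$. The bound (1.2) ignores all cancellation between entries. This does little harm for matrices generated by wavelets, but $\|A\|_\infty/\|A\|$ can be of order $T^{1/2}$ even for a sum of periodogram ordinates. One may therefore ask whether sparsity is really responsible for the Gaussian behaviour of empirical coefficients. *What can be said about $\eta$ from the eigenvalues of $A$ alone?*

The obvious guess is that, for fixed $n$, the cumulant is $O(\|A\|_F^2\|A\|^{n-2})$, as it is for Gaussian data. We show that this is true for $n\le5$ and false for every $n\ge 6$, even for independent observations. The correct bound has a second term, and we find both terms with their exact factorial growth. The new term grows so slowly in $n$ that it does not affect the tails. If $\mathrm{var}(\eta)\asymp\|A\|_F^2$, these are asymptotically normal up to
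$$o\big((\|A\|_F/\|A\|)^{1/(3+4\gamma)}\big)$$
standard deviations. No larger zone is possible, even for a sum of squares of independent variables.

The closest earlier results concern independent variables. Saulis and Statulevičius (1991, Theorem 5.1) treated relative errors in terms of $\|A\|_\infty$. Fang and Koike (2023, Theorem 3.4) reached the spectral norm and the optimal exponent $1/3$ for bounded variables and matrices with zero diagonal. For sub-Gaussian variables their Theorem 3.3 has the exponent $1/5$, applied to a related quantity. Our case $\gamma=0$ gives $1/3$ while allowing exponential tails, an arbitrary diagonal and dependence. Berry–Esseen bounds in the spectral norm are due to Götze and Tikhomirov (2002).

Hanson–Wright inequalities are known for independent variables (Rudelson and Vershynin 2013; Götze, Sambale and Sinulis 2021) and under convex concentration (Adamczak 2015). For time series there are variance bounds with general $A$ (Yaskov 2015), and limit theorems for Toeplitz-type forms (Avram 1992; Bhansali, Giraitis and Kokoszka 2007). Under summability of cumulants alone, we know of no earlier proof even of the central limit theorem for general $A$ with $\|A\|/\|A\|_F\to0$.

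Our approach starts from the usual expansion of $\mathrm{cum}_n(\eta)$ over graphs. A greedy colouring argument reduces each term to an average of terms of the kind that arise for independent data. These are bounded by the graph-sum method of Bai and Silverstein (2010) and Mingo and Speicher (2012), to whom the role of bridges and the extremal star-shaped configuration are due. We then show that graphs with large values are rare, and that the resulting balance is exact.

The results are stated in Section 2 and applied to empirical coefficients in Section 3. Section 4 contains the examples. The cumulant bound is proved in Section 5 and its consequences in Section 6. Three combinatorial lemmas are deferred to the Appendix.

## 2. Assumptions and the main results

Our only condition on the data is the one under which (1.2) holds.

**Assumption 1.** *The $X_t$ have mean zero and finite moments of all orders. There are $M>0$ and $\gamma\ge0$ such that*
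$$\max_{t_1}\sum_{t_2,\dots,t_k=1}^T|\mathrm{cum}(X_{t_1},\dots,X_{t_k})|\le M^k(k!)^{1+\gamma},\qquad k=2,3,\dots.$$

**Remark 2.1.** The assumption does not refer to the order of the indices, so it also applies to random fields. It holds for independent centred variables with $\mathrm E|X_t|^k\le C^k(k!)^{1+\gamma}$; see Saulis and Statulevičius (1991). With a larger $\gamma$, it holds for geometrically strongly mixing sequences with such moments; see Neumann (1996).

Throughout, $A\ne0$ is a real symmetric matrix, and
$$L=M^2\|A\|,\qquad F=M^2\|A\|_F,\qquad \sigma^2=\mathrm{var}(\eta).$$
Note that $L\le F$. The letters $c$ and $K$ denote positive constants which depend on $\gamma$ only and may change from line to line.

**Theorem 2.2.** *If Assumption 1 holds, then for all $n\ge2$*
$$|\mathrm{cum}_n(\eta)|\le K^n\Big\{(n!)^{2+2\gamma}F^2L^{n-2}+(n!)^{1+\gamma/2}F^{\lfloor n/2\rfloor}L^{\lceil n/2\rceil}\Big\}. \tag{2.1}$$
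*The second term may be omitted if $n\le5$, or if all joint cumulants of $X$ of odd order vanish.*

For $\sigma>0$ we put
$$\Delta=\frac{\sigma^3}{F^2L},\qquad \Lambda=\Delta^{1/(3+4\gamma)}.$$
In the usual case $\sigma\asymp F$ we have $\Delta\asymp\|A\|_F/\|A\|$. Let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$.

**Theorem 2.3.** *Suppose that Assumption 1 holds.*

*(i) If $\sigma>0$, then*
$$\left|\frac{P(\pm(\eta-\mathrm E\eta)\ge x\sigma)}{\bar\Phi(x)}-1\right|\le K\,\frac{1+x}{\Lambda},\qquad 0\le x\le c\Lambda.$$

*(ii) For all $x>0$,*
$$P(|\eta-\mathrm E\eta|\ge x)\le2\exp\Big(-c\min\Big\{\frac{x^2}{F^2},\Big(\frac xL\Big)^{1/(2+2\gamma)}\Big\}\Big).$$

**Remark 2.4.** For every $\gamma$, Example 1 gives a family of forms, with $F/L$ of any prescribed order, which attains (2.1) up to a factor $K^n$ for all $n$ at once. In particular, $F^2L^{n-2}$ is not the right order, whatever constant depending on $n$ is allowed. Example 2 shows that the ratio in (i) can tend to infinity at a constant multiple of $\Lambda$. For independent variables, (ii) is Proposition 1.1 of Götze, Sambale and Sinulis (2021) with $\alpha=1/(1+\gamma)$.

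**Remark 2.5.** It is the zone in (i) that is optimal. We make no such claim for the error term. For small $x$ and independent variables, the results of Götze and Tikhomirov (2002) and Fang and Koike (2023) give smaller errors where they apply.

## 3. Consequences for empirical coefficients

We first return to the model (1.1).

**Assumption 2.** *The functions $a_i$ are bounded and $s$ is bounded away from zero. The $\varepsilon_t$ are independent and identically distributed, with mean zero, variance one, $\mathrm{var}(\varepsilon_t^2)>0$ and $|\mathrm{cum}_k(\varepsilon_t)|\le C^k(k!)^{1+\gamma}$. For $1-p\le t\le T$,*
$$X_t=\sum_{j\ge0}g_{t,T}(j)\varepsilon_{t-j},\qquad \sum_{j\ge0}\sup_{t,T}|g_{t,T}(j)|<\infty.$$

Apart from the exclusion of innovations with $\varepsilon_t^2=1$, this covers the setting of Dahlhaus, Neumann and von Sachs (1999); see their equation (7.15).

**Proposition 3.1.** *Under Assumption 2, Assumption 1 holds with $M$ independent of $T$, and $\Delta\asymp\|A\|_F/\|A\|$ uniformly in $T$ and $A$.*

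For instance, the energy of $X$ in any fixed subspace of dimension $d$ has normal tails up to $o(d^{1/(6+8\gamma)})$ standard deviations. It makes no difference whether the subspace is spanned by wavelets, sinusoids, chirps or vectors without any structure.

Now let $A_1,\dots,A_N$, $N\ge2$, be arbitrary symmetric matrices. The empirical coefficient $\tilde\theta_\nu=X'A_\nu X$ has mean $\theta_\nu=\mathrm{tr}(A_\nu\,\mathrm{cov}(X))$, and we write $\sigma_\nu$ and $\Delta_\nu$ for its values of $\sigma$ and $\Delta$. If the $A_\nu$ are orthonormal, the $\theta_\nu$ are the coefficients of the covariance matrix in this system. Soft thresholding gives
$$\hat\theta_\nu=\mathrm{sgn}(\tilde\theta_\nu)(|\tilde\theta_\nu|-\lambda\sigma_\nu)_+,\qquad\lambda=\sqrt{2\log N}.$$

**Proposition 3.2.** *There is a constant $K_0=K_0(\gamma)$ such that, if Assumption 1 holds and*
$$\min_\nu\Delta_\nu\ge K_0(\log N)^{3/2+2\gamma}, \tag{3.1}$$
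*then*

*(i)* $\ P\big(\max_\nu|\tilde\theta_\nu-\theta_\nu|/\sigma_\nu\ge\lambda\big)\le K/\lambda$;

*(ii)* $\ \displaystyle\sum_\nu\mathrm E(\hat\theta_\nu-\theta_\nu)^2\le\sum_\nu\min\{\theta_\nu^2,(1+\lambda)^2\sigma_\nu^2\}+\frac KN\sum_\nu\sigma_\nu^2$.

Thus the oracle inequality of Donoho and Johnstone (1994) holds with its Gaussian leading factor $2\log N$, without any localization of the $A_\nu$. We do not discuss the estimation of the $\sigma_\nu$. Example 2 shows that the order in (3.1) cannot be lowered in (i).

## 4. Some examples

In the first two examples the $X_t$ are independent centred compound Poisson variables. The intensity is one, and the jumps are distributed as $V^{1+\gamma}$, with $V$ standard exponential. Their cumulants are $\kappa_k=\mathrm EV^{(1+\gamma)k}$, $k\ge2$. By Jensen's inequality and Stirling's formula,
$$(k!)^{1+\gamma}\le\kappa_k\le M^k(k!)^{1+\gamma}$$
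for some $M=M(\gamma)$, so Assumption 1 holds.

**Example 1.** Let $T=d+1$ and
$$\eta=\sum_{t=1}^dX_t^2+\frac2{\sqrt d}\,X_{d+1}\sum_{t=1}^dX_t .$$
Then $1\le\|A\|\le2$ and $\|A\|_F^2=d+2$. We claim that, for all $n\ge2$ and $d\ge1$,
$$\mathrm{cum}_n(\eta)\ge c^n\big\{(n!)^{2+2\gamma}d+(n!)^{1+\gamma/2}d^{\lfloor n/2\rfloor/2}\big\}, \tag{4.1}$$
which matches (2.1).

All terms of the graph expansion (5.1) below are non-negative here, so we may select some of them. The graph with one vertex contributes $d\kappa_{2n}\ge d(n!)^{2+2\gamma}$. This gives the first term, and it proves (4.1) for $n\le5$.

For $n\ge6$ put $\ell=\lfloor n/2\rfloor$. Take a star with $\ell$ rays and attach a loop to the end of each ray. The edges $1,\dots,2\ell$ can be arranged in this way in at least $(2\ell)!/\ell!$ ways. If $n$ is odd, use edge $n$ as a second loop at one of the ends. Give the centre the index $d+1$ and sum the other indices over $1,\dots,d$. Each such graph then contributes at least $\kappa_\ell d^{\ell/2}$. Their total is at least $(2\ell)!(\ell!)^\gamma d^{\ell/2}$, which gives the second term.

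In particular, $\mathrm{cum}_6(\eta)\asymp d^{3/2}$, whereas $F^2L^4\asymp d$.

**Example 2.** Let $\eta=\sum_{t=1}^dX_t^2$, so that $\sigma\asymp\Delta\asymp\sqrt d$. Apply Chebyshev's inequality to $\sum_{t\ge2}X_t^2$, and bound the tail of $X_1$ from below by means of its first jump. For $x\ge2$ this yields
$$P(\eta-\mathrm E\eta\ge x\sigma)\ge\tfrac34P(X_1^2\ge2x\sigma+\kappa_2)\ge c\exp\{-K(x\Delta)^{1/(2+2\gamma)}\}. \tag{4.2}$$
At $x=b\Lambda$ the exponent equals $-Kb^{1/(2+2\gamma)}\Lambda^2$, while $\bar\Phi(x)\le\exp(-b^2\Lambda^2/2)$. For a large fixed $b$, the ratio in Theorem 2.3(i) therefore tends to infinity with $d$.

Next take $N$ such sums over disjoint blocks, with $\Delta=o((\log N)^{3/2+2\gamma})$. By (4.2), each standardized sum exceeds $\sqrt{2\log N}$ with probability $N^{-o(1)}$. The probability in Proposition 3.2(i) then tends to one.

**Example 3.** Let $X$ satisfy Assumption 2, and let $T\equiv1\pmod 4$ be prime. Let $\eta$ be the sum of the periodogram ordinates $T^{-1}|\sum_tX_te^{-2\pi\mathrm ijt/T}|^2$ over the non-zero quadratic residues $j$. Then $A$ is a projection of rank $(T-1)/2$. By the formula for Gauss sums,
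$$a_{tt}=\frac{T-1}{2T},\qquad a_{st}=\frac{\pm\sqrt T-1}{2T}\quad(s\ne t).$$
For each fixed $n$, the right-hand side of (1.2) has order $T^{n/2}\asymp\sigma^n$. It does not even yield a central limit theorem. Theorem 2.3 gives normal tails up to $o(T^{1/(6+8\gamma)})$ standard deviations.

## 5. Proof of the cumulant bound

Graphs may have loops and multiple edges. A loop is a cycle, and it contributes two to the degree of its vertex.

**Definition 5.1.** *A* bridge *of a connected graph $G$ is an edge which lies on no cycle. The components left after deleting all bridges are the* pieces *of $G$. An* end piece *is a piece which meets exactly one bridge. We let $\ell(G)$ be the number of end pieces if $G$ has a bridge, and put $\ell(G)=2$ otherwise.*

The pieces and bridges form a tree whose leaves are the end pieces. Hence each side of a bridge contains an end piece, and $\ell(G)\ge2$. Suppose that all degrees are at least two. Then every end piece contains an edge. If $\ell(G)\ge3$, different end pieces meet different bridges, so $G$ has at least $2\ell(G)$ edges.

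**Proof of Theorem 2.2.** Replacing $X$ by $X/M$, we assume that $M=1$.

*Step 1: expansion.* A partition $\pi$ of $\{1,\dots,2n\}$ defines a graph $G_\pi$. Its vertices are the blocks, and edge $e\in\{1,\dots,n\}$ joins the blocks containing the *half-edges* $2e-1$ and $2e$. The degree $k_v$ of a block $v$ is its size. The formula of Leonov and Shiryaev (1959) for cumulants of products gives
$$\mathrm{cum}_n(\eta)=\sum_\pi S(\pi),\qquad S(\pi)=\sum_{t_1,\dots,t_{2n}}\ \prod_{e=1}^na_{t_{2e-1}t_{2e}}\prod_{v\in\pi}\mathrm{cum}(X_{t_h}:h\in v), \tag{5.1}$$
where $\pi$ runs over the partitions with connected $G_\pi$. Since $\mathrm EX_t=0$, we may require all $k_v\ge2$. Let $\mathcal P_{n,\ell}$ be the set of these partitions with $\ell(G_\pi)=\ell$. It is empty unless
$$2\le\ell\le\ell^*:=\max\{2,\lfloor n/2\rfloor\}.$$

*Step 2: removal of the dependence.* Fix $\pi\in\mathcal P_{n,\ell}$. By Assumption 1 and the symmetry of cumulants, Lemma A.1 applies to the cumulant array of each block $v$, divided by $(k_v!)^{1+\gamma}$. Insert the resulting representations into (5.1) and sum over $t_1,\dots,t_{2n}$. This writes $S(\pi)/\prod_v(k_v!)^{1+\gamma}$ as an integral, over a box of volume $\prod_vk_v\le4^n$, of sums of the form
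$$S_0=\sum_{(i_v)}\ \prod_{e=1}^nB_e(i_{e^-},i_{e^+}),\qquad B_e=P_{2e-1}'AP_{2e}.$$
Here there is one index $i_v\in\{1,\dots,T\}$ for each vertex, $e^-$ and $e^+$ are the ends of $e$, and all $\|P_h\|\le1$. In particular, $\|B_e\|\le L$ and $\|B_e\|_F\le F$.

*Step 3: a single graph.* Mark one edge in each end piece, or any two edges if there is no bridge. For a marked edge, take a singular value decomposition
$$B_e(i,j)=\sum_zU(i,z)\,x(z)\,V(j,z),$$
where $U$ and $V$ are orthogonal and $\|x\|=\|B_e\|_F$. This subdivides $e$ by a new vertex carrying the vector $x$, with the matrices $U$ and $V$ on the two new edges.

Marked edges lie on cycles, so the subdivision creates no bridge. Every bridge has a new vertex on each side. Lemma A.2, with the new vertices as terminals, gives $|S_0|\le F^\ell L^{n-\ell}$. Therefore
$$|S(\pi)|\le4^nF^\ell L^{n-\ell}\prod_v(k_v!)^{1+\gamma}. \tag{5.2}$$

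*Step 4: summation.* From (5.2) and Lemma A.3,
$$|\mathrm{cum}_n(\eta)|\le K^n\sum_{\ell=2}^{\ell^*}u_\ell,\qquad u_\ell=n^{2n-2\ell+\gamma(2n-3\ell)}F^\ell L^{n-\ell}.$$
The $u_\ell$ form a geometric progression, so their sum is at most $n(u_2+u_{\ell^*})$. For $\ell=2$ the exponent of $n$ is at most $(2+2\gamma)n$. For $\ell=\lfloor n/2\rfloor$ it is at most $(1+\gamma/2)n+1+3\gamma/2$. Since $n^n\le e^nn!$, we obtain (2.1).

If $n\le5$, only $\ell=2$ occurs. If the odd cumulants vanish, only graphs with even degrees contribute. Such a graph has no bridge, because deleting a bridge would leave a component with exactly one vertex of odd degree. So again only $\ell=2$ occurs. $\square$

## 6. Derivation of the tail probabilities

### 6.1. From finitely many cumulants to tails

Because of the second term in (2.1), the standardized cumulants need not be $O(\Delta^{-(n-2)})$. The usual form of the lemma of Rudzkis, Saulis and Statulevičius (1978) therefore cannot be applied with the parameter $\Delta$. We use the following variant, which we prove by the classical method of Chebyshev and Markov.

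**Lemma 6.1.** *Let $W$ have mean zero, variance one and cumulants $\Gamma_n$. Let $m\ge1$ be an integer, put $R=5\sqrt m$, and suppose that $\sum_{n=3}^{2m}|\Gamma_n|R^n/n!\le1/2$. Then, with an absolute constant $K$,*
$$|P(W\ge x)-\bar\Phi(x)|\le Km^{-1/2}(1+x)\bar\Phi(x),\qquad0\le x\le\sqrt m.$$

**Proof.** We use the Chebyshev–Markov–Stieltjes inequality in the following form (Akhiezer 1965, Section 2.5; Lindsay and Basak 2000). Let $\mu$ and $\mu'$ be probability measures with the same moments up to order $2m$, and let $\mu$ have more than $m$ support points. Then
$$|\mu[x,\infty)-\mu'[x,\infty)|\le\rho_\mu(x):=\min\Big\{\int q^2\,\mathrm d\mu:\ \deg q\le m,\ q(x)=1\Big\}. \tag{6.1}$$

Let $Z$ be standard normal, and let $H_n(y)=\mathrm E(y+\mathrm iZ)^n$ be the Hermite polynomials. For the normal law, $1/\rho_\Phi(x)=\sum_{j\le m}H_j(x)^2/j!$. Mehler's formula gives
$$g(s):=\sum_{j\ge0}e^{-sj}\frac{H_j(x)^2}{j!}=(1-e^{-2s})^{-1/2}\exp\Big\{\frac{x^2}2\big(1-\tanh(s/2)\big)\Big\}.$$
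A comparison of coefficients shows that $1/\rho_\Phi(x)\ge g(2s)-e^{-sm}g(s)$. For $s=2/m$ and $x^2\le m$, the right-hand side is at least $(2s)^{-1/2}e^{x^2/2}(2^{-1/2}e^{-1}-e^{-2})$. Hence
$$\rho_\Phi(x)\le17m^{-1/2}e^{-x^2/2}\le Km^{-1/2}(1+x)\bar\Phi(x),\qquad0\le x\le\sqrt m. \tag{6.2}$$

Put $c_n=\mathrm EH_n(W)/n!$. As formal power series, $\sum_nc_nz^n=\exp(\sum_{k\ge3}\Gamma_kz^k/k!)$. Thus $c_0=1$, $c_1=c_2=0$ and
$$\sum_{n=3}^{2m}|c_n|R^n\le e^{1/2}-1<2/3.$$
Let $h=\sum_{n=3}^{2m}c_nH_n$. By orthogonality, $\mathrm Eq(W)=\mathrm E[q(Z)(1+h(Z))]$ whenever $\deg q\le2m$.

Let $\mu_0$ be the Gauss–Hermite quadrature measure with $2m+1$ nodes. It has the moments of $Z$ up to order $4m+1$, and its nodes satisfy $|y|\le2\sqrt{2m}$. Minkowski's inequality gives $|H_n(y)|\le(|y|+\sqrt n)^n$. At a node we have $(|y|+\sqrt n)/R\le3\sqrt2/5<1$ for $n\le2m$, and so
$$|h(y)|\le\tfrac23\max_{1\le n\le2m}\Big(\frac{|y|+\sqrt n}R\Big)^n\le\min\Big\{\frac23,\ K\frac{1+|y|}{\sqrt m}\Big\}. \tag{6.3}$$
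Consequently $\mu=(1+h)\mu_0$ is a probability measure on $2m+1$ points which has the moments of $W$ up to order $2m$. Since $\mu\le2\mu_0$, we have $\rho_\mu\le2\rho_\Phi$. Two applications of (6.1) give
$$|P(W\ge x)-\mu[x,\infty)|+|\mu_0[x,\infty)-\bar\Phi(x)|\le3\rho_\Phi(x). \tag{6.4}$$

By (6.2) and (6.4), $\mu_0[y,\infty)\le K\bar\Phi(y)$ for $0\le y\le\sqrt m$. With (6.3) we obtain
$$\begin{aligned}|\mu[x,\infty)-\mu_0[x,\infty)|&\le\frac K{\sqrt m}\int_{[x,\infty)}\big(1+\min\{y,\sqrt m\}\big)\,\mu_0(\mathrm dy)\\&=\frac K{\sqrt m}\Big\{(1+x)\mu_0[x,\infty)+\int_x^{\sqrt m}\mu_0[y,\infty)\,\mathrm dy\Big\}\le K\frac{1+x}{\sqrt m}\bar\Phi(x).\end{aligned}$$
Together with (6.2) and (6.4), this proves the lemma. $\square$

### 6.2. Proofs of Theorem 2.3 and Propositions 3.1 and 3.2

**Proof of Theorem 2.3.** (i) Let $W=\pm(\eta-\mathrm E\eta)/\sigma$. The case $n=2$ of Theorem 2.2 gives $\sigma\le KF$. For $n\ge3$,
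$$\frac{F^2L^{n-2}}{\sigma^n}=\frac{(\sigma/F)^{2n-6}}{\Delta^{n-2}},\qquad\frac{F^{\lfloor n/2\rfloor}L^{\lceil n/2\rceil}}{\sigma^n}\le\Big(\frac{FL}{\sigma^2}\Big)^{n/2}=\Big(\frac{\sigma/F}\Delta\Big)^{n/2}.$$
Absorbing fixed powers of $n$ into $K^n$, we deduce from (2.1) that
$$\frac{|\Gamma_n|}{n!}\le K^n\Big\{\frac1\Delta\Big(\frac{n^{1+2\gamma}}\Delta\Big)^{n-3}+\Big(\frac{n^\gamma}\Delta\Big)^{n/2}\Big\}. \tag{6.5}$$

Let $0<\delta\le1$ and $m=\lfloor(\delta\Lambda/5)^2\rfloor$. Suppose first that $m\ge1$. Then $R=5\sqrt m$ satisfies $1\le R\le\delta\Lambda$. For $n\le2m\le R^2$, each of
$$R^3/\Delta,\qquad Rn^{1+2\gamma}/\Delta,\qquad R^2n^\gamma/\Delta$$
is at most $R^{3+4\gamma}/\Delta\le\delta^3$. Hence $|\Gamma_n|R^n/n!\le2(K\delta)^n$ for $3\le n\le2m$, and Lemma 6.1 applies if $\delta=\delta(\gamma)$ is small. Since $\sqrt m\ge\delta\Lambda/10$, the assertion follows with $c=\delta/10$.

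If $m=0$, then $\Lambda<5/\delta$ and $x\le1/2$. In this case the assertion holds trivially for large $K$.

(ii) Let $r\ge2$ be even and put $b=\sqrt rF+r^{2+2\gamma}L$. For $2\le n\le r$, (2.1) gives
$$\frac{|\mathrm{cum}_n(\eta)|}{n!}\le K^n\big\{F^2(r^{1+2\gamma}L)^{n-2}+(r^\gamma FL)^{n/2}\big\}\le2r\Big(\frac{Kb}r\Big)^n.$$
Take $z=\delta r/b$ with a small $\delta=\delta(\gamma)$. The relation between moments and cumulants yields
$$\mathrm E(\eta-\mathrm E\eta)^r\le\frac{r!}{z^r}\exp\Big(\sum_{n=2}^r\frac{|\mathrm{cum}_n(\eta)|z^n}{n!}\Big)\le\Big(\frac{eb}\delta\Big)^r.$$
Let $w$ be the minimum in the statement, and let $r$ be the largest even integer not exceeding $c_1w$. Suppose that $r\ge2$. For small $c_1=c_1(\gamma)$ we have $eb/\delta\le x/e$, and Markov's inequality gives the bound $e^{-r}\le e^{-c_1w/2}$. If $c_1w<2$, the assertion is trivial for small $c$. $\square$

**Proof of Proposition 3.1.** Put $\bar g(j)=\sup_{t,T}|g_{t,T}(j)|$. By multilinearity and independence, the sum in Assumption 1 is at most $(\sum_j\bar g(j))^k|\mathrm{cum}_k(\varepsilon_0)|$. This proves the first claim. Since $\sigma\le KF$, it remains to bound $\sigma$ from below.

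Write $X=G\varepsilon$, $\Sigma=GG'$ and $B=G'AG$. Then
$$\sigma^2=2\sum_{u\ne v}b_{uv}^2+\mathrm{var}(\varepsilon_0^2)\sum_ub_{uu}^2,\qquad\|B\|_F=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\ge\lambda_{\min}(\Sigma)\|A\|_F.$$
Equation (1.1) reads $DX=(s(t/T)\varepsilon_t)_{t=1}^T+Y$. Here $D$ is unit lower triangular with $\|D\|\le1+\sum_i\sup|a_i|$, and $Y$ depends only on the innovations up to time zero. Thus $D\Sigma D'\ge(\inf s^2)I$, and $\lambda_{\min}(\Sigma)\ge\inf s^2/\|D\|^2$. It follows that $\sigma\asymp\|A\|_F$. $\square$

**Proof of Proposition 3.2.** Fix $\nu$, rescale so that $\sigma_\nu=1$, and put $W=\tilde\theta_\nu-\theta_\nu$. For large $K_0$, (3.1) and Theorem 2.3(i) give
$$P(|W|\ge x)\le K\bar\Phi(x),\qquad0\le x\le2\lambda.$$
Since $\bar\Phi(\lambda)\le1/(N\lambda)$, summation over $\nu$ proves (i).

By (6.5) we also have $\mathrm EW^4\le K$. Therefore
$$\mathrm E(|W|-\lambda)_+^2\le K\int_\lambda^{2\lambda}(x-\lambda)\bar\Phi(x)\,\mathrm dx+\{\mathrm EW^4\,P(|W|\ge2\lambda)\}^{1/2}\le K/N.$$
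The error $\hat\theta_\nu-\theta_\nu$ is the point of $[W-\lambda,W+\lambda]$ nearest to $-\theta_\nu$. Its modulus is at most $|W|+\lambda$, and also at most $\max\{|\theta_\nu|,(|W|-\lambda)_+\}$. Hence its second moment is at most $\min\{\theta_\nu^2,(1+\lambda)^2\}+K/N$. Undoing the scaling and summing proves (ii). $\square$

## Appendix

We write $\mathbf e_1,\dots,\mathbf e_T$ for the standard basis of $\mathbb R^T$. The first lemma is the greedy edge colouring of a hypergraph, in weighted form.

**Lemma A.1.** *Let $\kappa:\{1,\dots,T\}^k\to\mathbb R$ satisfy $\sum_{t:\,t_j=s}|\kappa(t)|\le1$ for all $j$ and $s$. Then there are $T\times T$ matrices $P_{y,j}$, piecewise constant in $y$, such that $\|P_{y,j}\|\le1$ and*
$$\kappa(t_1,\dots,t_k)=\int_0^k\sum_{i=1}^T\prod_{j=1}^kP_{y,j}(t_j,i)\,\mathrm dy.$$

**Proof.** Go through the tuples $t$ with $\kappa(t)\ne0$ in any order. Assign to $t$ a finite union of intervals $I_t\subset[0,k]$ of length $|\kappa(t)|$, disjoint from the sets of all earlier tuples which agree with $t$ in some position. This is possible because those sets have total length at most $k(1-|\kappa(t)|)$.

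For fixed $y$, the tuples $t^{(1)},\dots,t^{(r)}$ whose sets contain $y$ differ pairwise in every position. In particular, $r\le T$. Let the $i$th column of $P_{y,j}$ be $\mathbf e_{t_j^{(i)}}$ for $i\le r$ and zero otherwise. For $j=1$, multiply this column by the sign of $\kappa(t^{(i)})$. The non-zero columns are orthonormal, and the integrand equals $\mathrm{sgn}(\kappa(t))1\{y\in I_t\}$. $\square$

The next lemma is in substance Theorem 11 and Proposition 14 of Mingo and Speicher (2012). We give a direct proof of the form needed here.

**Lemma A.2.** *Let $G$ be a connected graph with a $T\times T$ matrix $B_e$ on each edge. Let at least two vertices $u$, called terminals, carry vectors $x_u\in\mathbb R^T$. If every bridge has a terminal on each side, then*
$$\Big|\sum_{(i_v)}\prod_ux_u(i_u)\prod_eB_e(i_{e^-},i_{e^+})\Big|\le\prod_u\|x_u\|\prod_e\|B_e\|.$$

**Proof.** We may assume that all the norms equal one. An edge may be reversed by transposing its matrix.

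Call a function of the indices $(i_w)_{w\in V'}$ a *word on $V'$* if it can be written as
$$\xi'C_0P^{w_1}_{i_{w_1}}C_1P^{w_2}_{i_{w_2}}\cdots P^{w_r}_{i_{w_r}}C_r\zeta .$$
Here $w_1,\dots,w_r$ is an enumeration of $V'$, $\xi$ and $\zeta$ are unit vectors of a Euclidean space $H$, and the $C_j$ are contractions. For each $w$, the operators $P_1^w,\dots,P_T^w$ are orthogonal projections with mutually orthogonal ranges. Since $\sum_iP_i^w$ is a projection, the sum of a word over all indices has modulus at most one. It thus suffices to show that the summand in the lemma is a word. We build it up along a growing connected subgraph with vertex set $V'$.

Put $\Pi_i=\mathbf e_i\mathbf e_i'$. Along a path with vertices $z_0,\dots,z_q$ and matrices $B_1,\dots,B_q$, the product of the edge factors is $\mathbf e_{i_{z_0}}'Q\,\mathbf e_{i_{z_q}}$, where
$$Q=B_1\Pi_{i_{z_1}}B_2\cdots\Pi_{i_{z_{q-1}}}B_q.$$
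We start with a path between two terminals $u$ and $v$. It gives the word $x_u'\Pi_{i_u}Q\,\Pi_{i_v}x_v$.

Before each extension, replace $H$ by $H\otimes\mathbb R^T$, each operator $C$ by $C\otimes I$, and $\xi,\zeta$ by $\xi\otimes\mathbf e_1,\zeta\otimes\mathbf e_1$. This does not change the word. The operator $J_w=\sum_iP_i^w\otimes\mathbf e_1\mathbf e_i'$ is a contraction, since $J_wJ_w'$ is a projection. For any matrix $N$,
$$(P_i^w\otimes N)J_w=P_i^w\otimes N\mathbf e_1\mathbf e_i',\qquad(P_i^w\otimes N)J_w'=P_i^w\otimes N\mathbf e_i\mathbf e_1'. \tag{A.1}$$
We use two kinds of extension.

(a) Let $u$ be a terminal whose factor is still missing. Take a shortest path from $V'$ to $u$, starting at $a\in V'$. Insert $J_a(I\otimes Q\,\Pi_{i_u}x_u\mathbf e_1')$ directly to the right of the projection of $a$. If $u=a$, insert $J_a(I\otimes x_u\mathbf e_1')$ instead. By (A.1), this multiplies the word by $x_u(i_u)$ and by the edge factors of the path.

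(b) Take a path of unused edges from $a\in V'$ to $b\in V'$ whose inner vertices lie outside $V'$. We allow $a=b$, and we may assume that $a$ does not come after $b$ in the enumeration. Insert $J_a(I\otimes Q)$ directly to the right of the projection of $a$. Insert $J_b'$ directly to the right of the projection of $b$, or of the first insertion if $a=b$. By (A.1), this multiplies the word by $\mathbf e_{i_a}'Q\,\mathbf e_{i_b}$.

In both cases the result is again a word, the new vertices having the projections $I\otimes\Pi_i$.

Apply (a) until all terminals are included. If edges remain, one of them meets $V'$. It is not a bridge, since otherwise the current subgraph, and with it every terminal, would lie on one side. So it lies on a cycle. Following this cycle from $V'$, along that edge, until the first return to $V'$ gives a path as in (b). Repeating this step exhausts $G$. $\square$

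**Lemma A.3.** *For $n\ge2$ and $2\le\ell\le\ell^*$,*
$$\sum_{\pi\in\mathcal P_{n,\ell}}\prod_{v\in\pi}(k_v!)^{1+\gamma}\le K^nn^{2n-2\ell+\gamma(2n-3\ell)}.$$

**Proof.** A partition of $d$ objects into linearly ordered blocks can be obtained by cutting a permutation, so there are at most $2^dd!$ of these. Moreover, $\prod_vk_v!\le d!$. Summing over all partitions of $d$ objects therefore gives
$$\sum_\pi\prod_v(k_v!)^{1+\gamma}\le2^d(d!)^{1+\gamma}. \tag{A.2}$$
With $d=2n$ this settles the case $\ell=2$.

Let $\ell\ge3$, and number the end pieces in one of $\ell!$ ways. Suppose that the $j$th contains $n_j\ge1$ edges. Apart from these edges and the $\ell$ bridges of the end pieces, there remain $n_0=n-\ell-\sum_{j\ge1}n_j\ge0$ edges.

There are at most $2^n$ possible vectors $(n_1,\dots,n_\ell)$. For each of them, the edges can be assigned their roles in $n!/(n_0!\cdots n_\ell!)$ ways. There are $2^\ell$ ways to choose which halves of the $\ell$ bridges lie in the end pieces. After these choices, $\pi$ consists of a partition of the $2n_j+1$ half-edges of each end piece and a partition of the other $2n_0+\ell$ half-edges. By (A.2), the sum in the lemma is at most
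$$K^n\max_{n_1,\dots,n_\ell}\frac{n!\,D^{1+\gamma}}{\ell!\,n_0!\cdots n_\ell!},\qquad D=(2n_0+\ell)!\prod_{j=1}^\ell(2n_j+1)!. \tag{A.3}$$

We bound $D$ in two ways. The multinomial theorem gives
$$(2n_0+\ell)!\le3^{2n_0+\ell}(n_0!)^2\ell!,\qquad(2n_j+1)!\le2\cdot3^{2n_j+1}n_j!\,(n_j-1)!.$$
Since $n_0+\sum_{j\ge1}(n_j-1)=n-2\ell$, it follows that
$$D\le K^n\,\ell!\,n_0!\cdots n_\ell!\,(n-2\ell)!.$$
Also $(2n_j+1)!\le6\cdot2^{2n_j+1}(2n_j-2)!$ and $2n_0+\ell+\sum_{j\ge1}(2n_j-2)=2n-3\ell$, so that
$$D\le K^n(2n-3\ell)!.$$
In (A.3), use the first bound for $D$ and the second for $D^\gamma$. The result is $K^nn!\,(n-2\ell)!\,((2n-3\ell)!)^\gamma$, which implies the assertion. $\square$
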